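# Globally minimizing compositions that are convex at one multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing the sum of a $\sigma$-strongly convex function and a composition $h\circ c$ of a Lipschitz convex function with a smooth mapping. Accelerated prox-linear methods find a global minimizer when $\langle w,c(\cdot)\rangle$ is convex for every multiplier $w$. We assume convexity only at an optimal multiplier, which is unknown. This is the classical certificate of global optimality, and it permits spurious local minima. We show that the number of Jacobian evaluations needed to reach the global minimum, in any number of variables, is $\sqrt{\mu/\sigma}\,(1+r/\sigma)^{d/2}$, up to logarithmic factors and constants depending on $d$. Here $\mu$ and $r$ are the smoothness and convexity parameters of the composition, and $d$ is the dimension of the set of multipliers. The algorithm is deterministic, and the lower bound holds for all randomized methods. For large $d$, the complexity changes from dimension-free to exponential exactly at $r=2\sigma$.

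**Key words.** Composite minimization, global optimization, Lagrangian duality, prox-linear method, oracle complexity

**AMS Subject Classification.** *Primary* 90C26, 90C60; *Secondary* 90C30, 52A27.

## 1 Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbf R^n}\ F(x):=g(x)+h(c(x)), \tag{1}$$

in which $g$ and $h$ are closed convex functions, $h$ is $L$-Lipschitz, and $c$ has a $\beta$-Lipschitz Jacobian. Exact penalty formulations of nonlinear programs, finite minimax problems, and robust nonlinear regression all have this form. The usual tool is the prox-linear method [15], which repeatedly minimizes the convex model obtained by linearizing $c$. Its natural unit of work is one evaluation of $c$ and of the Jacobian.

What can be guaranteed depends on the functions $\langle w,c(\cdot)\rangle$, where $w$ ranges over the set of *multipliers* $\operatorname{dom}h^\star$. Building on Ghadimi and Lan [12], Drusvyatskiy and Kempton [7] (see also [8]) introduced a constant $r\in[0,L\beta]$ such that

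$$x\mapsto\langle w,c(x)\rangle+\frac r2\|x\|^2\quad\text{is convex for every }w\in\operatorname{dom}h^\star. \tag{2}$$

Their accelerated prox-linear method finds nearly stationary points for any $r$. When $r=0$, it finds global minimizers at the rate of FISTA [5]. The recent accelerated Gauss–Newton method of [25, Section 6] similarly requires the linearized models to minorize the objective.

The condition $r=0$ is much stronger than global optimality requires. If $x^*$ is stationary with multiplier $w^*$, and the single function $\langle w^*,c(\cdot)\rangle$ is convex, then $x^*$ is a global minimizer. This is Lagrangian sufficiency [10]. It is how global optimality is certified for trust-region subproblems [17], optimal power flow [14], and many estimation problems [4]. It raises a basic question: *if such a certificate exists, how hard is it to find the solution?*

For quadratic data, the multipliers with a convex Lagrangian are described by a matrix inequality, and semidefinite programming applies; see [23] for fast first-order methods. Already for quartic polynomials, deciding whether a given Lagrangian is convex is NP-hard [1]. Local methods can stop at a nonglobal minimizer. Global guarantees are known under other weakenings of convexity, such as convexity after a change of variables [11] or the Minty condition [2], but those hypotheses exclude the spurious minimizers that occur here. We know of no earlier complexity result for the question above with general smooth data.

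We answer the question when $g$ is $\sigma$-strongly convex. Some such assumption is necessary, since every solvable system $c(x)=0$, posed as $\min\|c(x)\|$, has the certificate $w^*=0$. Set $\mu=L\beta$ and let $d$ be the dimension of $\operatorname{dom}h^\star$; for a nonlinear program, $d$ is the number of constraints. We prove that the complexity of global minimization is

$$\sqrt{\frac\mu\sigma}\,\Big(1+\frac r\sigma\Big)^{d/2}, \tag{3}$$

up to logarithmic factors and constants depending on $d$. The first factor is the cost of a convex problem. Each unknown coordinate of the multiplier contributes a further factor $\sqrt{1+r/\sigma}$, and the number of variables plays no role. We also locate the point at which the dependence on $d$ begins: it is absent for $r<2\sigma$ and exponential for every $r>2\sigma$.

Several ingredients come from earlier work. Running a convex method until the data contradict convexity is the idea of Carmon, Duchi, Hinder, and Sidford [6]. The exponent $d/2$ is that of Dudley's theorem on approximating convex bodies [9], and our covering is a variant of the Macbeath-region coverings in [3]. A similar exponent appears in Vavasis' algorithm for quadratic programs with $d$ negative eigenvalues [22]. The lower bound uses the max-type functions of [18], smoothed as in [13] and randomly rotated as in [24]. The main new device is Algorithm 1. With a few tilted solves, it proves a lower bound on the optimal value whenever *some* multiplier in a whole region has a convex Lagrangian.

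### 1.1 Notation

Norms are Euclidean norms or the induced operator norms, and $\mathbf B$ is the closed unit ball. For a convex function $f$, we write $\operatorname{dom}f$, $\partial f$, $f^\star$, and $\operatorname{prox}_{tf}$ for its domain, subdifferential, Fenchel conjugate, and proximal mapping. A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz on the whole space. For $\alpha\in\mathbf N^q$ we set $|\alpha|=\sum_k\alpha_k$, and $e_k$ is the $k$-th coordinate vector.

A *convex body* in $\mathbf R^D$ is a compact convex set $K$ with nonempty interior. The (centered) *Macbeath region* of $p\in K$ is the symmetric set

$$\mathcal M_K(p):=\{u:\ p+u\in K,\ p-u\in K\}.$$

The *core* of a $D$-dimensional simplex consists of the points whose barycentric coordinates are all at most $2/(2D+1)$. It is a neighborhood of the barycenter. The symbols $C_d$ and $C_D$ denote constants that depend only on the subscript and may change from line to line.

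## 2 Main results

We impose the following assumptions on problem (1):

- (*i*) $g\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is proper, closed, and $\sigma$-strongly convex, with $\sigma>0$;
- (*ii*) $h\colon\mathbf R^m\to\mathbf R$ is convex and $L$-Lipschitz, and $\operatorname{dom}h^\star$ has dimension at most $d$;
- (*iii*) $c\colon\mathbf R^n\to\mathbf R^m$ has a $\beta$-Lipschitz Jacobian, and $\mu:=L\beta\ge\sigma$;
- (*iv*) condition (2) holds with a constant $r\in[0,\mu]$.

One can ensure $\mu\ge\sigma$ by increasing $\beta$. Since $\operatorname{dom}h^\star\subset L\mathbf B$, the choice $r=\mu$ is always valid. We set $\kappa:=\mu/\sigma$ and $F^*:=\inf F$.

A *query* at $x\in\mathbf R^n$ returns $c(x)$ and $\nabla c(x)$. The functions $g,h$ and the constants above are known. We count only queries, as one does when prox-linear subproblems are solved exactly.

The *Lagrangian* is

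$$\mathcal L(x,w):=g(x)+\langle w,c(x)\rangle-h^\star(w),$$

so that $F=\sup_w\mathcal L(\cdot,w)$. We call $w^*\in\operatorname{dom}h^\star$ a *convex certificate with gap* $\gamma\ge0$ if

$$\langle w^*,c(\cdot)\rangle\ \text{ is convex}\qquad\text{and}\qquad\inf_x\mathcal L(x,w^*)\ge F^*-\gamma. \tag{4}$$

In this case $F$ is coercive, and we fix a global minimizer $x^*$. The main case is $\gamma=0$. It occurs whenever $\langle w^*,c(\cdot)\rangle$ is convex and some point $x$ satisfies the stationarity conditions $w^*\in\partial h(c(x))$ and $0\in\partial g(x)+\nabla c(x)^*w^*$.

**Example 2.1** (Convex certificates). None of the following problems need be convex.

- *(Nonlinear programming)* Consider minimizing $f_0$ subject to $d$ smooth constraints $f_i\le0$. Suppose a KKT point has a multiplier $\lambda$, with $\|\lambda\|<\Lambda$, such that $f_0+\sum_i\lambda_if_i$ is $\sigma$-strongly convex. Take $g=\frac\sigma2\|\cdot\|^2$, $c=(f_0-g,f_1,\dots,f_d)$, and $h(u_0,u)=u_0+\Lambda\|u_+\|$. Then $(1,\lambda)$ is a certificate with zero gap. Explicit convex constraints can be placed in $g$, where they do not count toward $d$.

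- *(Finite minimax)* For $h(u)=\max_iu_i$ we have $d=m-1$. The condition $r=0$ requires every $c_i$ to be convex. Condition (4) requires this only of one optimal convex combination.

- *(A spurious minimizer)* Let $g(x)=\frac12(x-2)^2$, $h=2|\cdot|$, and $c(x)=x^2-1$. The global minimizer $x=1$ has the certificate $w^*=\frac12$, while $x=-1$ is a strict local minimizer.

It is convenient to move half of the strong convexity into the smooth part. Define

$$f_w:=\langle w,c(\cdot)\rangle+\frac\sigma4\|\cdot\|^2,\qquad g_0:=g-\frac\sigma4\|\cdot\|^2,\qquad\eta:=\frac{\sigma}{24(\sigma+r)}.$$

The map $w\mapsto f_w$ is affine, and $f_w$ is $2\mu$-smooth for every multiplier $w$.

**Proposition 2.1.** *Let $w^*$ satisfy* (4). *Then $f_w$ is convex for all $w\in(1-s)w^*+s\operatorname{dom}h^\star$ with $s\in[0,\eta]$. Moreover,*

$$\frac\sigma4\|x-x^*\|^2\le\mathcal L(x,w^*)-F^*+2\gamma\qquad\text{for all }x. \tag{5}$$

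*If $\gamma=0$, the coefficient $\frac\sigma4$ can be replaced by $\frac\sigma2$.*

*Proof.* For such $w$, the function $\langle w,c(\cdot)\rangle+\frac{sr}2\|\cdot\|^2$ is convex, and $sr\le\sigma/2$. Next, let $\hat x$ minimize $\mathcal L(\cdot,w^*)$. Strong convexity gives $\frac\sigma2\|x-\hat x\|^2\le\mathcal L(x,w^*)-F^*+\gamma$ for all $x$. In particular, $\frac\sigma2\|x^*-\hat x\|^2\le\gamma$. Adding the two inequalities yields (5). If $\gamma=0$, then $\hat x=x^*$. □

There is an elementary way to use a zero-gap certificate. Cut $\operatorname{dom}h^\star$ into $\mathcal O(\kappa^d)$ convex cells $U$ of diameter $\sigma/(2\beta)$, and run a convex method on $\sup_{w\in U}\mathcal L(\cdot,w)$ for each cell. For the cell containing $w^*$, this function is strongly convex and is minimized at $x^*$. The cost is of order $\kappa^{d+1/2}$. Our method takes the square root of the search factor.

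It works with pairs $(w,t)$, each representing the claim that $f_w$ is convex and $\mathcal L(\cdot,w)\ge t$. Let $Q$ be the set of points queried so far, and let $X\subset Q\cap\operatorname{dom}g$. The claim is consistent with the data if

$$t\le\mathcal L(x,w)\qquad\text{for all }x\in X, \tag{6}$$

$$f_w(z)\ge f_w(x)+\langle\nabla f_w(x),z-x\rangle+\frac1{4\mu}\|\nabla f_w(z)-\nabla f_w(x)\|^2\qquad\text{for all }x,z\in Q. \tag{7}$$

These are closed convex constraints on $(w,t)$. The method covers most of the consistent set by simplices and tests each one. The covering is supplied by the next result, proved in Section 3.

**Proposition 2.2.** *For every convex body $K\subset\mathbf R^D$ and every $\tau\in(0,1)$, there is a family $\mathcal S(K,\tau)$ of at most $C_D\,\tau^{-(D-1)/2}\log(2/\tau)$ simplices in $K$ with the following property. Every point $p$ with $p+\tau(K-K)\subset K$ lies in the core of some $S\in\mathcal S(K,\tau)$ satisfying $S\subset p+\frac1{4D}\mathcal M_K(p)$.*

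The method proceeds in phases. A phase receives a point $\bar x$ and a number $\Delta>0$ with $F(\bar x)\le F^*+\Delta$, and it halves this bound. Set

$$M:=\sqrt{20\Delta/\sigma},\qquad J:=\lceil\log_2(480\kappa/\eta)\rceil,\qquad\nu:=\frac{\eta}{100\kappa}.$$

During the phase, $g$ is replaced by its restriction to the ball $\bar x+\frac M2\mathbf B$, so that its domain has diameter at most $M$. Two standard routines are used.

- $\mathtt{Polish}(x)$ applies $\lceil6\sqrt\kappa\rceil$ iterations of the accelerated prox-linear method [7] to $F+\frac r2\|\cdot-x\|^2$, starting at $x$.

- $\mathtt{Solve}(w,b)$ applies FISTA with step size $\frac1{2\mu}$ to $(g_0-\langle b,\cdot\rangle)+f_w$, starting at $\bar x$. It performs $J$ cycles of $\lceil8\sqrt\kappa\rceil$ iterations and restarts after each cycle. From the last iterate $y$ it computes
$$x=\operatorname{prox}_{\frac1{2\mu}g_0}\Big(y-\frac{\nabla f_w(y)-b}{2\mu}\Big),\qquad\xi=2\mu(y-x)-\nabla f_w(y)+b.$$
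It queries $x$ and returns $(x,\xi)$. The inclusion $\xi\in\partial g_0(x)$ holds whether or not $f_w$ is convex.

If every Lagrangian were convex, lower bounds at the vertices of a simplex would extend to its interior by concavity of the dual function. Here a bound computed at a vertex may be false, because the Lagrangian there may only appear convex. Algorithm 1 collects linearizations that prove a bound at every point of the core, using convexity at that point alone.

---

**Algorithm 1:** Test of a simplex

**Initialize:** A simplex with vertices $(w_k,t_k)$, $k=1,\dots,q$. Set $\bar w\leftarrow\frac1q\sum_kw_k$ and $b_0\leftarrow0$.

**for** $\alpha\in\mathbf N^q$ with $|\alpha|<J$, in order of increasing $|\alpha|$ **do**

  **if** $\alpha\ne0$ **then** $\displaystyle b_\alpha\leftarrow\frac1q\sum_{k:\,\alpha_k>0}\frac{\alpha_k}{|\alpha|}\big(\xi_{\alpha-e_k}+\nabla f_{w_k}(x_{\alpha-e_k})\big)$

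  $(x_\alpha,\xi_\alpha)\leftarrow\mathtt{Solve}(\bar w,b_\alpha)$

  Add $x_\alpha$ to $X$, and add all queried points to $Q$

**end**

---

**Algorithm 2:** One phase

**Initialize:** A point $\bar x$ and a number $\Delta$. Set $X\leftarrow\{\bar x\}$ and $Q\leftarrow\{\bar x\}$.

$W\leftarrow\big\{w:\ g(x)+\langle w,c(\bar x)+\nabla c(\bar x)(x-\bar x)\rangle-h^\star(w)\ge F(\bar x)-3\mu M^2\ \ \forall x\in\operatorname{dom}g\big\}$

$K_0\leftarrow W\times[F(\bar x)-3\Delta,\,F(\bar x)]$, and identify the affine hull of $K_0$ with $\mathbf R^D$

$T\leftarrow\lceil D\log_2(4D^2/(\eta\nu^2))\rceil$

**for** $i=0,\dots,T-1$ **do**

  Run Algorithm 1 on every simplex in $\mathcal S\big(K_i,\eta/(8D^3)\big)$

  $K_{i+1}\leftarrow\{(w,t)\in K_0:\ \text{(6) and (7) hold}\}$

**end**

**return** a point of least value of $F$ among $\{\mathtt{Polish}(x):x\in X\}$

---

The geometric computations take place in dimension $D\le d+1$ and require no queries. We have not tried to optimize their arithmetic cost. The following three theorems are the results of the paper.

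**Theorem 2.3** (Upper bound). *Let $F(x_0)\le F^*+\Delta_0$ and $0<\epsilon<\Delta_0$. Suppose there is a convex certificate with gap $\gamma\le\eta\epsilon$. Then $\lceil\log_2(\Delta_0/\epsilon)\rceil$ successive phases, started at $x_0$ with $\Delta=\Delta_0,\Delta_0/2,\dots$, produce a point $x$ with $F(x)\le F^*+\epsilon$. The number of queries in each phase is at most*

$$C_d\,\sqrt\kappa\,\Big(1+\frac r\sigma\Big)^{d/2}\log^{d+5}(2\kappa).$$

**Theorem 2.4** (Lower bound). *There is an absolute constant $C$ with the following property. For all $d\ge1$ and $C\sigma\le r\le\mu$, there are $n$, $g$, $h$, and a random mapping $c$ such that every realization satisfies* (*i*)–(*iv*)*, has a convex certificate with zero gap, and obeys $F(0)\le F^*+\sigma$. Any randomized algorithm making at most*

$$\sqrt\kappa\,\Big(\frac r{C\sigma}\Big)^{d/2}$$

*queries returns a point with $F(x)\le F^*+\sigma/100$ with probability at most $\frac12$.*

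For $r<C\sigma$ and fixed $d$, the quantity (3) has order $\sqrt\kappa$, which is necessary even for convex problems [18]. Thus (3) is the cost of reducing the optimality gap by a fixed factor, up to powers of $\log\kappa$ and constants depending on $d$. We do not claim that this full cost must be paid again in every phase.

**Theorem 2.5** (Sharp threshold).

(a) *Suppose $r<2\sigma$ and there is a convex certificate with zero gap. Set $\theta:=\min\{1,2-r/\sigma\}$. Then the iterates $x_{k+1}=\mathtt{Polish}(x_k)$ satisfy*

$$F(x_k)-F^*\le(1-\theta^2/12)^k\,(F(x_0)-F^*).$$

*Hence $\mathcal O(\theta^{-2}\sqrt\kappa\,\lceil\log(\Delta_0/\epsilon)\rceil)$ queries suffice, independently of $n$ and $d$.*

(b) *Suppose $r>2\sigma$ and set $\mu=2r$. There is $a>0$, depending only on $r/\sigma$, such that for all large $d$ some random problem satisfies* (*i*)–(*iv*)*, has a convex certificate with zero gap, and obeys $F(0)=F^*+\sigma/2$. On this problem, any randomized algorithm making at most $e^{ad}$ queries returns a point with $F(x)<F(0)$ with probability at most $\frac12$.*

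Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 3 Convergence Analysis

We use three published results on first-order methods.

- If $r=0$ and $\hat z$ minimizes $F$, then the accelerated prox-linear method with $\tilde\mu=2\mu$ satisfies $F(x_N)-F(\hat z)\le4\mu\|x_0-\hat z\|^2/(N+1)^2$, using one query per iteration [7, Theorem 2.2].
- For a closed convex function plus an $\ell$-smooth convex function, FISTA satisfies the same bound with $2\ell$ in place of $4\mu$ [5, Theorem 4.4].
- For finite $Q$, condition (7) holds if and only if some $2\mu$-smooth convex function has the same values and gradients as $f_w$ on $Q$ [21, Theorem 4].

The first two lemmas describe the two routines.

**Lemma 3.1.** *For $x\in\operatorname{dom}g$, the point $x^+=\mathtt{Polish}(x)$ satisfies*

$$F(x^+)\le F(z)+\frac{r+\sigma}2\|z-x\|^2\qquad\text{for all }z.$$

*Proof.* The function $\hat F:=F+\frac r2\|\cdot-x\|^2$ has the form (1), with outer function $(u,s)\mapsto h(u)+Ls$ and inner mapping $(c,\frac r{2L}\|\cdot-x\|^2)$. This representation has smoothness parameter $2\mu$ and convexity parameter zero. In particular, $\hat F$ is $\sigma$-strongly convex. If $\hat z$ is its minimizer, then

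$$\hat F(x^+)\le\hat F(\hat z)+\frac\sigma4\|\hat z-x\|^2\le\hat F(\hat z)+\frac\sigma2\|z-\hat z\|^2+\frac\sigma2\|z-x\|^2\le\hat F(z)+\frac\sigma2\|z-x\|^2.$$

Since $F\le\hat F$, the result follows. □

Now fix a phase with $F(\bar x)\le F^*+\Delta$ and $\gamma\le\eta\Delta$. Inequality (5) gives $\|\bar x-x^*\|^2\le5\Delta/\sigma=M^2/4$. Restricting $g$ to the ball therefore preserves $x^*$, $F^*$, and condition (4). We have

$$\mu M^2=20\kappa\Delta,\qquad\delta:=8\mu M^22^{-J}\le\frac{\eta\Delta}3.$$

**Lemma 3.2.** *Let $(x,\xi)=\mathtt{Solve}(w,b)$. If $w$ satisfies* (7) *for a finite set $Q$ containing all points queried by this call, then $\|\xi+\nabla f_w(x)-b\|\le\delta/M$.*

*Proof.* Replacing $f_w$ by a $2\mu$-smooth convex interpolant on $Q$ changes neither the run nor $\nabla f_w(x)$. We may thus assume that $f_w$ is convex. The objective is then $\frac\sigma2$-strongly convex; let $\hat x$ be its minimizer.

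A cycle of $N$ iterations multiplies the squared distance to $\hat x$ by at most $16\kappa/(N+1)^2\le\frac14$. Hence $\|y-\hat x\|\le2^{-J}M$. The prox-gradient map is nonexpansive and fixes $\hat x$, so $\|x-y\|\le2^{1-J}M$. Finally,

$$\|\xi+\nabla f_w(x)-b\|=\|2\mu(y-x)+\nabla f_w(x)-\nabla f_w(y)\|\le4\mu\|x-y\|\le\delta/M.\qquad\square$$

The next lemma is the key step.

**Lemma 3.3.** *Suppose Algorithm 1 is run on a $D$-dimensional simplex $S\subset K_0$, and afterwards all points of $S$ satisfy* (6) *and* (7). *If $(w,t)$ lies in the core of $S$ and $f_w$ is convex, then $t\le F^*+\eta\Delta$.*

*Proof.* Here $q=D+1\ge2$. Define $\psi_k:=\mathcal L(\cdot,w_k)-t_k$ and the affine functions

$$a_{\alpha,k}(z):=\psi_k(x_\alpha)+\langle\xi_\alpha+\nabla f_{w_k}(x_\alpha),z-x_\alpha\rangle\qquad(|\alpha|<J),$$

$$\ell_0:=0,\qquad\ell_\alpha:=\frac1q\sum_{k:\,\alpha_k>0}\frac{\alpha_k}{|\alpha|}\,a_{\alpha-e_k,k}\qquad(0<|\alpha|\le J).$$

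Fix $\alpha$ with $|\alpha|<J$, and note that $\nabla\ell_\alpha=b_\alpha$. Condition (6) gives $\psi_k(x_\alpha)\ge0$. Condition (7) and convexity of $g_0$ give $a_{\alpha',k}(x_\alpha)\le\psi_k(x_\alpha)$ for all $\alpha'$ and $k$. Therefore

$$\ell_\alpha(x_\alpha)\le\frac1q\sum_k\psi_k(x_\alpha)=\frac1q\sum_ka_{\alpha,k}(x_\alpha).$$

The affine function $\frac1q\sum_ka_{\alpha,k}-\ell_\alpha$ is thus nonnegative at $x_\alpha$. Its gradient is $\xi_\alpha+\nabla f_{\bar w}(x_\alpha)-b_\alpha$, which has norm at most $\delta/M$ by Lemma 3.2. Since $\|x^*-x_\alpha\|\le M$, we deduce

$$\ell_\alpha(x^*)\le\frac1q\sum_ka_{\alpha,k}(x^*)+\delta. \tag{8}$$

Let $\lambda_k$ be the barycentric coordinates of $(w,t)$, and set $\theta_k:=2-(2q-1)\lambda_k$. By the definition of the core, the numbers $\theta_k$ are nonnegative. They sum to one, and

$$\frac1q=\Big(1-\frac1{2q}\Big)\lambda_k+\frac{\theta_k}{2q}.$$

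Up to a constant, $\sum_k\lambda_k\psi_k$ equals the convex function $g_0+f_w$. Using also $\mathcal L(x^*,w_k)\le F^*$, we obtain

$$\sum_k\lambda_ka_{\alpha,k}(x^*)\le\sum_k\lambda_k\psi_k(x^*)\le F^*-t.$$

Setting $A:=(1-\frac1{2q})(F^*-t)+\delta$, we conclude from (8) that

$$\ell_\alpha(x^*)\le A+\frac1{2q}\sum_k\theta_ka_{\alpha,k}(x^*). \tag{9}$$

We now average over $\alpha$ with the multinomial weights $\pi(\alpha):=|\alpha|!\prod_k\theta_k^{\alpha_k}/\alpha_k!$. These sum to one on each level $|\alpha|=j$, and they satisfy

$$\pi(\alpha)\,\theta_k=\pi(\alpha+e_k)\,\frac{\alpha_k+1}{|\alpha|+1}.$$

Consequently the numbers $u_j:=\sum_{|\alpha|=j}\pi(\alpha)\ell_\alpha(x^*)$ obey

$$u_{j+1}=\frac1q\sum_{|\alpha|=j}\pi(\alpha)\sum_k\theta_ka_{\alpha,k}(x^*).$$

Averaging (9) gives $u_j\le A+\frac12u_{j+1}$ for $0\le j<J$. Hence

$$0=u_0\le(2-2^{1-J})A+2^{-J}u_J.$$

It remains to bound $u_J$. By (2) and the inequality $t_k\ge F^*-3\Delta$, we have

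$$a_{\alpha,k}(x^*)\le\psi_k(x^*)+\frac r2M^2\le3\Delta+\frac\mu2M^2\le\mu M^2.$$

Thus $2^{-J}u_J\le\delta$, which forces $A\ge-\delta$. Since $1-\frac1{2q}\ge\frac34$, we obtain $t-F^*\le3\delta\le\eta\Delta$. □

We turn to the geometry. John's theorem states that every convex body $K\subset\mathbf R^D$ satisfies $o+\mathcal E\subset K\subset o+D\mathcal E$ for some point $o=o(K)$ and some centered ellipsoid $\mathcal E$. In particular,

$$o(K)+\tfrac1{2D}(K-K)\subset K. \tag{10}$$

Moreover, $K$ has a self-concordant barrier $\Phi$ with positive definite Hessian and parameter $\vartheta\le C_D$ [20, Theorem 2.5.1]. For $p\in\operatorname{int}K$, write $E(p):=\{u:\langle\nabla^2\Phi(p)u,u\rangle\le1\}$. We need three standard properties [19, Theorems 4.1.5, 4.1.6, 4.2.4]:

- (B1) $p+E(p)\subset K$;
- (B2) $\frac14\nabla^2\Phi(p)\preceq\nabla^2\Phi(p')\preceq4\nabla^2\Phi(p)$ whenever $p'\in p+\frac12E(p)$;
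- (B3) $\langle\nabla\Phi(p),p'-p\rangle\le\vartheta$ for all $p'\in K$.

*Proof of Proposition 2.2.* The statement is affine invariant, so assume $\mathbf B\subset K\subset D\mathbf B$. Set $b:=1/(16D)$. The core of a regular simplex inscribed in $b\mathbf B$ contains a ball $a\mathbf B$, where $a\in(0,b]$ depends only on $D$.

Call $p$ *deep* if $p+\tau(K-K)\subset K$. Consider any collection of deep points $p_j$ for which the ellipsoids $A_j:=p_j+\frac a5E(p_j)$ are disjoint. We first bound its size.

Let $\varrho$ denote the distance to the boundary of $K$. This function is concave on $K$, and $2\tau\le\varrho(p_j)\le D$. By (B1) and concavity, $\frac12\varrho(p_j)\le\varrho\le\frac32\varrho(p_j)$ on $A_j$. Fix $s\ge\tau$. Every $A_j$ with $s<\varrho(p_j)\le2s$ then lies in the layer

$$U:=\{p\in K:\ s/2\le\varrho(p)\le3s\}.$$

The inclusions $(1-s')K+s'\mathbf B\subset K$ for $s'\in[0,1]$ show that $\operatorname{vol}U\le C_Ds$. By (B3), the injective map $\nabla\Phi$ sends $U$ into $\frac{2\vartheta}s\mathbf B$. The Cauchy–Schwarz inequality and a change of variables give

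$$\int_U\sqrt{\det\nabla^2\Phi}\ \le\ \big(\operatorname{vol}U\cdot\operatorname{vol}\nabla\Phi(U)\big)^{1/2}\le C_D\,s^{-(D-1)/2}.$$

By (B2), each $A_j\subset U$ contributes at least $(a/10)^D\operatorname{vol}\mathbf B$ to this integral. Summing over $s=\tau,2\tau,4\tau,\dots$ up to $D$ shows that the collection has at most $C_D\tau^{-(D-1)/2}\log(2/\tau)$ points.

Now take a maximal collection. For each $j$, an affine image of the regular simplex provides a simplex $S_j\subset p_j+bE(p_j)$ whose core contains $p_j+aE(p_j)$. These simplices form the family $\mathcal S(K,\tau)$.

Let $p$ be deep. By maximality, $p+\frac a5E(p)$ meets some $A_j$. Applying (B2) twice gives $E(p)\subset4E(p_j)$, and so $p\in p_j+aE(p_j)$. Thus $p$ lies in the core of $S_j$. Using (B2) and (B1) once more, we get

$$S_j\subset p+2bE(p_j)\subset p+4bE(p)\subset p+\tfrac1{4D}\mathcal M_K(p).\qquad\square$$

Tests shrink the consistent set, so a tested simplex need not survive. The last lemma shows that some simplex survives near every remaining point.

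**Lemma 3.4.** *Let $K_0\supset\dots\supset K_T$ be convex bodies in $\mathbf R^D$ with $\operatorname{vol}K_T\ge\nu^D\operatorname{vol}K_0$ and $T\ge D\log_2(4D^2/(\eta\nu^2))$. For every $p^*\in K_T$, there are an index $i<T$ and a simplex $S\in\mathcal S(K_i,\eta/(8D^3))$ such that $S\subset K_{i+1}$ and the core of $S$ meets $Z:=(1-\eta)p^*+\eta K_0$.*

*Proof.* We first record a fact about origin-symmetric convex bodies $A\subset B$:

$$\operatorname{vol}A\ge\alpha\operatorname{vol}B\quad\Longrightarrow\quad\tfrac\alpha DB\subset A. \tag{11}$$

Indeed, let $\omega_A$ and $\omega_B$ be their widths in some direction. Let $s$ be the volume of the central section of $B$ orthogonal to that direction. By Brunn's theorem this is the largest parallel section, so $\operatorname{vol}A\le s\omega_A$. The two cones over the section give $\operatorname{vol}B\ge s\omega_B/D$. Thus $\omega_A\ge\frac\alpha D\omega_B$ in every direction, which proves (11).

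Consider the nonincreasing sequences

$$v_i:=\operatorname{vol}(K_i-K_i),\qquad m_i:=\max_{p\in Z\cap K_i}\operatorname{vol}\mathcal M_{K_i}(p).$$

We have $m_0\le\operatorname{vol}K_0$ and $v_T\ge\operatorname{vol}K_T$. Inclusion (10) gives $v_0\le(2D)^D\operatorname{vol}K_0$. It also gives $m_T\ge(\frac\eta{2D})^Dv_T$, as one sees by using the point $(1-\eta)p^*+\eta\,o(K_T)$. Hence $m_0v_0\le2^Tm_Tv_T$. For some $i<T$ we must then have $m_{i+1}v_{i+1}\ge\frac12m_iv_i$, and therefore

$$m_{i+1}\ge\tfrac12m_i\qquad\text{and}\qquad v_{i+1}\ge\tfrac12v_i.$$

Let $\bar p$ attain $m_{i+1}$, set $o:=o(K_{i+1})$, and define

$$p:=\Big(1-\frac1{2D}\Big)\bar p+\frac1{2D}\big((1-\eta)p^*+\eta o\big)\ \in\ Z\cap K_{i+1}.$$

By (10) and (11), we have $o+\frac1{4D^2}(K_i-K_i)\subset K_{i+1}$. It follows that $p+\frac\eta{8D^3}(K_i-K_i)\subset K_i$. Proposition 2.2 supplies a simplex $S\subset p+\frac1{4D}\mathcal M_{K_i}(p)$ whose core contains $p$.

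On the other hand, $\mathcal M_{K_{i+1}}(p)\supset(1-\frac1{2D})\mathcal M_{K_{i+1}}(\bar p)$. Therefore

$$\operatorname{vol}\mathcal M_{K_{i+1}}(p)\ge\tfrac12m_{i+1}\ge\tfrac14\operatorname{vol}\mathcal M_{K_i}(p).$$

Applying (11) again, we conclude that $S\subset p+\mathcal M_{K_{i+1}}(p)\subset K_{i+1}$. □

*Proof of Theorem 2.3.* Every phase has $\Delta\ge\epsilon$, and hence $\gamma\le\eta\Delta$. It suffices to show that a phase halves the bound $\Delta$ within the stated number of queries.

The set $W$ is a compact convex subset of $\operatorname{dom}h^\star$. On $\operatorname{dom}g$, linearizing $c$ at $\bar x$ changes the Lagrangian by at most $\mu M^2/2$. Since $\mathcal L(\cdot,w^*)\ge F(\bar x)-2\Delta$, we have $w^*\in W$. For the same reason, $\mathcal L(\cdot,w)\ge F(\bar x)-4\mu M^2$ for every $w\in W$.

Next we bound the volume of $K_i$ from below. Set $p_0:=(w^*,F(\bar x)-3\Delta)$, and consider any $(w,t)\in(1-\nu)p_0+\nu K_0$. By Proposition 2.1 the function $f_w$ is convex, so (7) holds. Concavity of the Lagrangian in $w$ gives

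$$\mathcal L(x,w)-t\ge(1-\nu)\Delta-4\nu\mu M^2=(1-\nu-80\kappa\nu)\Delta\ge0,$$

so (6) holds as well. Thus every $K_i$ is a convex body of volume at least $\nu^D\operatorname{vol}K_0$.

With $X$ the final set of the phase, define $t^*:=\min_{x\in X}\mathcal L(x,w^*)$. Then $F(\bar x)-2\Delta\le t^*\le F(\bar x)$, and $p^*:=(w^*,t^*)$ belongs to $K_T$. Lemma 3.4 yields a simplex that remained consistent after its test, and whose core contains a point

$$(w,t)\in(1-\eta)p^*+\eta K_0.$$

We have $t\ge t^*-3\eta\Delta$, and $f_w$ is convex by Proposition 2.1. Lemma 3.3 now gives $t^*\le F^*+4\eta\Delta$.

By (5), a point $x\in X$ attaining $t^*$ satisfies $\|x-x^*\|^2\le24\eta\Delta/\sigma$. Lemma 3.1 then shows

$$F(\mathtt{Polish}(x))\le F^*+\frac{r+\sigma}2\cdot\frac{24\eta\Delta}\sigma=F^*+\frac\Delta2.$$

Finally, we count queries. Each of the $T$ rounds tests at most $C_d\,\eta^{-d/2}\log(2/\eta)$ simplices. Each test makes at most $J^{d+2}$ calls to $\mathtt{Solve}$. Each call, together with polishing and evaluating its output, uses $\mathcal O(J\sqrt\kappa)$ queries. Since $1/\eta\le48\kappa$, the quantities $T$, $J$, and $\log(2/\eta)$ are all at most $C_d\log(2\kappa)$. The bound follows. □

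The next proof uses the known fact that quadratic growth gives linear convergence when it dominates the weak convexity constant; compare [16].

*Proof of Theorem 2.5(a).* Let $e:=F(x)-F^*$. Proposition 2.1 gives $\|x-x^*\|^2\le2e/\sigma$. The function $F+\frac{r-\sigma}2\|\cdot\|^2$ is a supremum of convex functions. Hence, for $s\in[0,1]$ and $z=x+s(x^*-x)$,

$$F(z)-F^*\le(1-s)e+\frac{(r-\sigma)_+}2\,s\,\|x-x^*\|^2\le(1-s\theta)e.$$

Lemma 3.1 yields $F(\mathtt{Polish}(x))-F^*\le(1-s\theta+3s^2)e$. Take $s=\theta/6$. □

## 4 Lower Bounds

Both constructions start from a convex problem, the *decoy*. We add to its inner mapping a term $b(x)u$, where the function $b$ vanishes outside a hidden region and the vector $u$ is orthogonal to a multiplier $w^*$. The Lagrangian at $w^*$ is unchanged, and $u$ is chosen so that its minimizer becomes stationary for the new problem.

After scaling $g$ and $h$, we may assume $\sigma=1$. By averaging over the algorithm's random choices, it suffices to treat deterministic algorithms. We count the output as one additional query. Symbols introduced below are local to this section.

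*Proof of Theorem 2.4.* We place about $r^{d/2}$ convex problems side by side. Each takes about $\sqrt\mu$ queries to solve, and the solution of one of them hides the global minimizer.

**The decoy.** Set $\rho:=\sqrt{1000/r}$, and let $T$ be the largest even integer not exceeding $\sqrt{\mu/24}$. For large $C$ we have $\rho\le1/320$ and $T\ge\max\{16,\sqrt\mu/10\}$. Define

$$s:=\rho\sqrt T,\qquad\tau:=\rho^2/T,\qquad\ell:=8T^2,$$

and note that $1/\ell\le\rho$. A maximal packing of a ball of radius $1/16$ provides points $a_1,\dots,a_P\in\mathbf R^d$ with

$$\tfrac18\le\|a_j\|\le\tfrac14,\qquad\|a_j-a_{j'}\|>10\rho\ \ (j\ne j'),\qquad P\ge(160\rho)^{-d}.$$

Write $x=(y,z)\in\mathbf R^d\times\mathbf R^{n-d}$. Let $u_{j,i}$, for $1\le j\le P$ and $1\le i\le T$, be a uniformly random orthonormal system in $\mathbf R^{n-d}$. Let $\phi$ be the maximum of the convex functions

$$\phi_0(x):=\tfrac12\|y\|^2+\rho\|z\|-4\rho^2,$$

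$$\phi_{j,i}(x):=\tfrac12\|y\|^2-\tfrac12\|y-a_j\|^2+s\langle u_{j,i},z\rangle-i\tau.$$

The functions $\phi_{j,i}$ are affine. The Moreau envelope $f(x):=\min_{x'}\{\phi(x')+\frac\ell2\|x'-x\|^2\}$ is convex and $\ell$-smooth, and $-4\rho^2\le f\le\phi$. The decoy is given by

$$g(x)=\tfrac12\|x\|^2,\qquad h(u_0,u)=u_0+\|u\|,\qquad c_0(x)=(f(x),y).$$

Here $\operatorname{dom}h^\star=\{1\}\times\mathbf B$ has dimension $d$.

**The planted solution.** Choose $j^*\in\{1,\dots,P\}$ uniformly and independently, and set $a:=a_{j^*}$. Define

$$\lambda_i:=\frac1T+\frac{(T+1)/2-i}{(1+1/\ell)T^2},\qquad v:=s\sum_{i=1}^T\lambda_iu_{j^*,i}.$$

The numbers $\lambda_i$ lie in $[\frac1{2T},\frac3{2T}]$ and sum to one, so $\|v\|\le\frac32\rho$. At the point $x':=(a,-(1+1/\ell)v)$, all the pieces $\phi_{j^*,i}$ take the same value

$$\tfrac12\|a\|^2-\rho^2\Big(1+\frac1\ell+\frac{T+1}{2T}\Big)\ge\tfrac12\|a\|^2-2\rho^2.$$

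Every other piece is at most $\frac12\|a\|^2-2\rho^2$ there. Hence $(a,v)\in\partial\phi(x')$. It follows that $\nabla f(x^*)=(a,v)$ at the point

$$x^*=(y^*,z^*):=x'+\tfrac1\ell(a,v)=\big((1+\tfrac1\ell)a,\,-v\big).$$

Set $\omega:=-(y^*+a)$. Then $\|\omega\|<1$, and $x^*$ minimizes $g(x)+f(x)+\langle\omega,y\rangle$. The true inner mapping is

$$c(x):=c_0(x)+b(x)\,\big(\langle\omega,y^*\rangle,\,-y^*\big),\qquad b(x):=\Big(1-\frac{36\|x-x^*\|^2}{\rho^2}\Big)_+^2.$$

The function $b$ is $288\rho^{-2}$-smooth. For a multiplier $(1,w)$ we have

$$\langle(1,w),c(x)\rangle=f(x)+\langle w,y\rangle+\langle\omega-w,y^*\rangle\,b(x),$$

and the coefficient of $b$ has magnitude at most one. Thus (2) holds. Assumptions (*ii*) and (*iii*) hold as well, because $L=\sqrt2$ and $\sqrt2(\ell+288\rho^{-2})\le\mu$.

For $w^*:=(1,\omega)$, the term involving $b$ vanishes. The last $d$ coordinates of $c(x^*)$ are zero, so $w^*\in\partial h(c(x^*))$. Hence $w^*$ is a convex certificate with zero gap, and

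$$-1\le-4\rho^2-\tfrac12\|\omega\|^2\le F^*\le\mathcal L\big((a,0),w^*\big)\le-\|a\|^2\le-\tfrac1{64}.$$

Also $F(0)=f(0)\le0$. Wherever $b$ vanishes, we have $F\ge-4\rho^2>F^*+\frac1{100}$. A successful algorithm must therefore query a point within distance $\rho/6$ of $x^*$. Until it does, it receives the decoy's answers.

**Progress on the decoy.** Consider $N\le TP/8$ queries to the following truncated oracle. It keeps counters $k_j$, initially zero. On a query $(y,z)$ with $\|y-a_j\|\le5\rho$ and $k_j<T$, it increments $k_j$; this happens for at most one $j$. Call $u_{j,i}$ and $\phi_{j,i}$ *revealed* if $i\le k_j$. The oracle then answers as the decoy would if $\phi$ were replaced by the maximum $\phi'$ of $\phi_0$ and the revealed pieces.

Set $\theta:=1/(40T^{3/2})$. Let $\mathcal G$ be the event that every query satisfies $|\langle u,z\rangle|\le\theta\|z\|$ for all vectors $u$ of the system not revealed before that query. Each query is determined by the previously revealed vectors. Given these, each remaining vector is uniform on the unit sphere of their orthogonal complement. Markov's inequality and a union bound give

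$$\Pr(\mathcal G^c)\le\frac{NPT}{\theta^2(n-d-PT)},$$

and we choose $n$ so large that this is at most $\frac14$.

We claim that on $\mathcal G$ the truncated oracle agrees with the decoy. Fix a query $x$, and let $\hat x=(\hat y,\hat z):=\operatorname{prox}_{\phi'/\ell}(x)$. Since $\phi\ge\phi'$, it suffices to show $\phi(\hat x)=\phi'(\hat x)$. The two envelopes then have the same value and gradient at $x$.

The function $\phi'$ is $s$-Lipschitz in $z$, so $\|\hat z-z\|\le s/\ell$. Every vector $u$ not revealed before the query therefore satisfies

$$s|\langle u,\hat z\rangle|\le s\theta\|\hat z\|+\frac{2s^2}\ell=\frac\rho{40T}\|\hat z\|+\frac\tau4. \tag{12}$$

Suppose a piece that is still unrevealed satisfies $\phi_{j,i}(\hat x)>\phi_0(\hat x)$. Then (12) implies

$$\tfrac12\|\hat y-a_j\|^2+\tfrac\rho2\|\hat z\|<4\rho^2.$$

Thus $\|\hat y-a_j\|\le3\rho$ and $\|\hat z\|\le8\rho$. The $y$-components of all subgradients of $\phi'$ at $\hat x$ then have norm at most one, so $\|y-\hat y\|\le1/\ell\le\rho$. Consequently this query incremented $k_j$, and (12) applies to both $u_{j,i}$ and $u_{j,k_j}$. The right side of (12) is less than $\tau/2$, and $i>k_j$. We conclude that $\phi_{j,i}(\hat x)\le\phi_{j,k_j}(\hat x)\le\phi'(\hat x)$, which proves the claim.

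**Conclusion.** Suppose $\mathcal G$ holds and the final value of $k_{j^*}$ is at most $T/2$. A query within distance $\rho/6$ of $x^*$ would have $\|z\|\le2\rho$. It would then satisfy

$$\langle u_{j^*,i},z-z^*\rangle\ge\frac s{2T}-2\theta\rho\ge\frac s{4T}\qquad\text{for all }i>T/2.$$

This gives $\|z-z^*\|^2\ge\rho^2/32$, a contradiction. Hence the algorithm fails.

At most $2N/T\le P/4$ counters can exceed $T/2$, and $j^*$ is independent of the truncated run. The probability of success is therefore at most $\frac14+\frac14$. Finally, for $C$ large enough,

$$\frac{TP}8-1\ge\frac{TP}{16}\ge\sqrt\mu\,(r/C)^{d/2}.\qquad\square$$

*Proof of Theorem 2.5(b).* Since $r>2$, we can choose $\tau\in(0,\frac12)$ with $2(1+\tau)^3/(1-\tau)^2\le r$. For large $d$, independent random sign vectors and Hoeffding's inequality provide unit vectors $v_1,\dots,v_P\in\mathbf R^d$ with $P\ge e^{\tau^4d/20}$ and $|\langle v_i,v_j\rangle|\le\tau^2/2$ for $i\ne j$.

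Choose $v$ uniformly among them. With $n=d$, define $g=\frac12\|\cdot\|^2$ and

$$h(u_0,u):=u_0+\max\{0,-\langle v_1,u\rangle,\dots,-\langle v_P,u\rangle\},$$

$$c(x):=(0,x)-b(x)\,(1,v),\qquad b(x):=\frac{(\langle v,x\rangle-\tau\|x\|)_+^2}{(1-\tau)^2}.$$

Set $\varphi(x):=\langle v,x\rangle-\tau\|x\|$. On the open convex cone $\{\varphi>0\}$ we have

$$\nabla^2b=\frac2{(1-\tau)^2}\big(\nabla\varphi\nabla\varphi^\top+\varphi\nabla^2\varphi\big),\qquad\|\nabla\varphi\|\le1+\tau,\qquad-\tau I\preceq\varphi\nabla^2\varphi\preceq0.$$

The gradient $\nabla b$ is continuous and vanishes off this cone. Thus $b$ is $2(1+\tau)^2/(1-\tau)^2$-smooth, and one may take $\mu=2r$.

The multipliers are the vectors $(1,-w)$ with $w\in\operatorname{conv}\{0,v_1,\dots,v_P\}$. For these,

$$\langle(1,-w),c(x)\rangle=-\langle w,x\rangle-(1-\langle w,v\rangle)\,b(x),\qquad0\le1-\langle w,v\rangle\le1+\tau.$$

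This proves (2). The Lagrangian at $w^*:=(1,-v)$ is $\frac12\|x\|^2-\langle v,x\rangle$, and its minimum value $-\frac12$ equals $F(v)$. Hence $w^*$ is a convex certificate with zero gap, and $F^*=-\frac12$.

Off the cone, we have $F\ge0=F(0)$, and the oracle's answers do not depend on $v$. If a point $x$ satisfies $\langle v_j,x\rangle>\tau\|x\|$ for $k\ge1$ indices $j$, then summing those vectors gives

$$k^2\tau^2<\Big\|\sum v_j\Big\|^2\le k+\frac{k^2\tau^2}2,$$

so that $k<2/\tau^2$. An algorithm with $N$ queries thus finds the cone with probability at most $2N/(\tau^2P)$. The result follows with $a=\tau^4/40$. □
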